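# A short proof of the exact discrete equivalence theorem in the new Lagrangian approach to control affine systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Konopik, Leyendecker, Maslovskaya, Ober-Blöbaum and Sato Martín de Almagro introduced an exact discrete objective for affine-controlled second-order systems with a running cost quadratic in the controls. They proved that its optimality conditions are equivalent to the continuous ones if two boundary matrices have full rank, or if two transversality conditions are imposed. We give a short, self-contained proof, valid on any grid of at least two steps on which the exact discretisation is well-defined. The differential of the objective is a single sum whose coefficients are the residuals of the continuous conditions, and the rank hypothesis makes the variations in this sum independent. The same identity proves the control-dependent version. As a complement, we show that for smooth data and short first and last steps, the rank hypothesis follows from controllability of the linearised system on those steps. Small-time local controllability does not suffice.

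**Keywords:** *optimal control, necessary conditions, discrete mechanics, exact discrete Lagrangian, broken extremals.*

**Mathematics Subject Classification:** 49K15, 49M25, 65P10, 93B05.

## 1 Introduction

The optimal control of a mechanical system couples its second-order state equation to an adjoint equation of the same order. Leyendecker et al. [2] observed that, for control affine systems with a quadratic Lagrange term, the two together are the Euler-Lagrange equations of a regular Lagrangian in the position $q$ and the costate $\lambda$. This makes the problem accessible to discrete mechanics and variational integrators [4].

The discrete theory was developed in a recent article by Konopik et al. [1]. Its central result, [1, Theorem 2.8], states that the exact discrete and the continuous optimality conditions are equivalent under either of two hypotheses on the boundary. A control-dependent counterpart is given in [1, Theorem 2.16]. (All references to [1] are to the arXiv version of February 2025.) The difference from Hamilton's principle is that the objective contains the initial and final velocities, which are not discrete variables. The proof in [1] therefore invokes the correspondence theory of Marsden and West [4] for the interior nodes and reduces the boundary equations one at a time. We know of no other proof.

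The purpose of this note is to obtain both theorems from one identity. We leave the variations of the two boundary velocities unexpanded and let them take the place of the variations of the two boundary costates. The continuous conditions can then be read off as coefficients. The discrete equations are never written out, and no correspondence theorem is needed.

The ingredients have clear precedents. Joining nodes by extremals and reading the first variation as a sum of jumps is the method of broken geodesics in Morse theory [6, §§12, 16]. The variation of the action along an extremal goes back to Hamilton, and it also underlies [4, Section 1.6]. The suggestion that the boundary velocities may be regarded as variables conjugate to the boundary costates is made in [1, Remark 2.7], where it serves to justify one of the hypotheses; see also [3, Section 2.3]. Our contribution is to let this exchange of variables carry the whole proof.

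Section 2 states and proves the two theorems, and Section 3 compares the argument with the original. Sections 4 and 5, which the proof does not use, address a conjecture from [1, Remark 2.9] on when the rank hypothesis holds.

## 2 Equivalence of the optimality conditions in the continuous and discrete setting

### 2.1 Continuous setting

As in [1], we use adapted local coordinates over a configuration manifold $\mathcal Q$ and consider the problem

$$
\begin{aligned}
\min_{(q,u)}\quad & \phi(q(T),\dot q(T))+\int_0^T \tfrac12\,u^\top \mathrm g(q)\,u\,dt\\
\text{subject to}\quad & \ddot q=f(q,\dot q)+\rho(q)u,\qquad q(0)=q^0,\qquad \dot q(0)=\dot q^0 .
\end{aligned}
\tag{1}
$$

Here $\phi,f,\rho,\mathrm g$ are $C^1$ and $\mathrm g$ is symmetric positive definite. The system may be under-actuated. We write $\phi_q,\phi_v$ for the partial gradients of $\phi$ at the final state.

For $y=(q,\lambda)\in T^*\mathcal Q$, the control-dependent and control-independent Lagrangians are

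$$
\begin{aligned}
\tilde{\mathcal L}^{\mathcal E}(y,\dot y,u)&=\dot\lambda^\top\dot q+\lambda^\top(f+\rho u)-\tfrac12u^\top\mathrm g\,u,\\
\tilde{\mathcal L}(y,\dot y)&=\dot\lambda^\top\dot q+\lambda^\top f+\tfrac12\lambda^\top\rho\,\mathrm g^{-1}\rho^\top\lambda .
\end{aligned}
\tag{2}
$$

Both have the momentum

$$
p=(p_q,p_\lambda),\qquad p_q=\dot\lambda+D_2f(q,\dot q)^\top\lambda,\qquad p_\lambda=\dot q .
\tag{3}
$$

Let $\mu,\nu$ be the multipliers of the initial conditions. In the terminology of [1], $(y,\mu,\nu)$ is *optimal* if it satisfies the following necessary conditions, with $y$ and $p$ of class $C^1$:

$$
\begin{aligned}
&\text{(state and adjoint dynamics)} && \dot p=\partial\tilde{\mathcal L}^{\mathcal E}/\partial y, && \text{(4a)}\\
&\text{(minimisation)} && \mathrm g(q)u=\rho(q)^\top\lambda, && \text{(4b)}\\
&\text{(initial conditions)} && q(0)=q^0,\quad \dot q(0)=\dot q^0, && \text{(4c)}\\
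&\text{(transversality in } q) && \mu=-p_q(0),\quad p_q(T)=\phi_q, && \text{(4d)}\\
&\text{(transversality in } \dot q) && \nu=\lambda(0),\quad \lambda(T)=-\phi_v. && \text{(4e)}
\end{aligned}
$$

This is the system [1, (3)] together with the initial conditions, written in terms of $p$. (A factor $\lambda(0)$ is missing from the printed [1, (3d)].) Since (4b) says $\partial\tilde{\mathcal L}^{\mathcal E}/\partial u=0$, eliminating $u$ turns (4a) and (4b) into

$$
\dot p=\partial\tilde{\mathcal L}/\partial y. \tag{5}
$$

### 2.2 Exact discrete setting

Let $T_d=\{0=t_0<\dots<t_N=T\}$ be a grid, not necessarily uniform, with $N\ge2$. Let $y_d=(y_0,\dots,y_N)$, with $y_k=(q_k,\lambda_k)$. As in [1], the exact discretisation is assumed to be well-defined, which means the following.

**(A)** Each pair $(y_k,y_{k+1})$ ranges over an open set on which it determines a solution of (5) on $[t_k,t_{k+1}]$ with these end values. This solution, called its *arc*, depends differentiably on the pair as a $C^1$ curve. When a solution on $[0,T]$ is sampled, its restrictions are the arcs of the samples.

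This assumption is needed to state the theorem. For smooth data it holds locally for short steps; see [5, Theorem 3.4]. We call the concatenation of the arcs the *interpolant* of $y_d$. It is continuous, but its momentum may jump at the nodes.

**Definition 2.1** ([1, Definition 2.6]). Let $\tilde{\mathcal L}^e_{d,k}(y_k,y_{k+1})$ be the integral of $\tilde{\mathcal L}$ along the $k$-th arc, and set

$$
v_0=-D_{\lambda_0}\tilde{\mathcal L}^e_{d,0},\qquad v_N=D_{\lambda_N}\tilde{\mathcal L}^e_{d,N-1}.
$$

The *exact discrete objective* is

$$
\tilde{\mathcal J}^e_d[y_d,\mu,\nu]=\phi(q_N,v_N)+\mu^\top(q_0-q^0)+\nu^\top(v_0-\dot q^0)+\lambda_N^\top v_N-\lambda_0^\top v_0-\sum_{k=0}^{N-1}\tilde{\mathcal L}^e_{d,k}.
\tag{6}
$$

The velocities $v_0,v_N$ are denoted $v_0^{e,-},v_N^{e,+}$ in [1]. A point $(y_d,\mu,\nu)$ is *discretely optimal* if all partial derivatives of (6) vanish there. Written out, these equations form the system [1, (19)], which likewise presupposes interior nodes. We can now prove the following

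**Theorem 2.2** ([1, Theorem 2.8]). *Let $N\geq 2$, let (A) hold, and assume one of the following.*

- **H1.** *The matrices $D_{\lambda_0}v_0$ and $D_{\lambda_N}v_N$ have full rank.*
- **H2.** *In the definition of discrete optimality, the equations $D_{\lambda_0}\tilde{\mathcal J}^e_d=0$ and $D_{\lambda_N}\tilde{\mathcal J}^e_d=0$ are replaced by $\nu=\lambda_0$ and $\lambda_N=-\phi_v(q_N,v_N)$.*

*If $(y,\mu,\nu)$ is optimal, then $(y(T_d),\mu,\nu)$ is discretely optimal. Conversely, if $(y_d,\mu,\nu)$ is discretely optimal and $y$ is the interpolant of $y_d$, then $(y,\mu,\nu)$ is optimal.*

*Proof.* Take any $(y_d,\mu,\nu)$, with interpolant $y$, and vary it. On each arc, (5) gives $\delta\tilde{\mathcal L}=\dot p^\top\delta y+p^\top\delta\dot y=\frac{d}{dt}(p^\top\delta y)$, so

$$
\delta\tilde{\mathcal L}^e_{d,k}=p(t_{k+1}^-)^\top\delta y_{k+1}-p(t_k^+)^\top\delta y_k .
\tag{7}
$$

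Since $p_\lambda=\dot q$, it follows that $v_0=\dot q(0)$ and $v_N=\dot q(T)$. Now vary (6) and insert (7). The terms $v_N^\top\delta\lambda_N-v_0^\top\delta\lambda_0$ from the product rule cancel against those from the sum, which leaves

$$
\begin{aligned}
\delta\tilde{\mathcal J}^e_d={}&\sum_{k=1}^{N-1}\big(p(t_k^+)-p(t_k^-)\big)^\top\delta y_k\\
&+(q_0-q^0)^\top\delta\mu+(v_0-\dot q^0)^\top\delta\nu\\
&+(\mu+p_q(0))^\top\delta q_0+(\phi_q-p_q(T))^\top\delta q_N\\
&+(\nu-\lambda_0)^\top\delta v_0+(\phi_v+\lambda_N)^\top\delta v_N .
\end{aligned}
\tag{8}
$$

*The coefficients in (8) all vanish if and only if $(y,\mu,\nu)$ is optimal.* Indeed, the last three lines give (4c), (4d) and (4e). The first line gives continuity of $p$. In that case $\dot y$ is continuous by (3) and $\dot p$ is continuous by (5), so $y$ solves (5) on all of $[0,T]$.

An optimal curve is the interpolant of its samples. The samples therefore satisfy both $\delta\tilde{\mathcal J}^e_d=0$ and (4e), which proves the first assertion.

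For the converse, note that $\delta\lambda_0$ enters (8) only through $\delta v_0$, and $\delta\lambda_N$ only through $\delta v_N$, because $N\ge2$. Under H1 they can be chosen to give $\delta v_0$ and $\delta v_N$ any values, whatever the other variations are. The variations displayed in (8) are then independent, so stationarity makes every coefficient vanish. Under H2 the last line vanishes by assumption, and the other coefficients are exactly the partial derivatives that are required to vanish. ∎

**Remark 2.3.** The first assertion uses neither hypothesis. Also, the identity $\delta\tilde{\mathcal L}=\frac{d}{dt}(p^\top\delta y)$ is independent of the chart on $T^*\mathcal Q$, so the trajectory need not lie in a single chart.

### 2.3 Exact semi-discrete setting

In the control-dependent version, a $C^1$ control on each interval is an additional independent variable. We write $u_d$ for the collection of these controls and $u$ for their concatenation. The arcs now solve (4a) with the given control. As in [1, Definition 2.10], we assume this construction to be well-defined, in the sense that (A) holds with the control among the arguments. Definition 2.1, with $\tilde{\mathcal L}^{\mathcal E}$ in place of $\tilde{\mathcal L}$, then yields an objective $\tilde{\mathcal J}^{\mathcal E,e}_d[y_d,u_d,\mu,\nu]$.

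**Theorem 2.4** ([1, Theorem 2.16]). *In this setting, require $\tilde{\mathcal J}^{\mathcal E,e}_d$ to be stationary with respect to all variables other than $\lambda_0,\lambda_N$, and append (4e). The resulting conditions are equivalent to (4) under sampling and interpolation.*

*Proof.* On each arc we now have $\delta\tilde{\mathcal L}^{\mathcal E}=\frac{d}{dt}(p^\top\delta y)+(\rho^\top\lambda-\mathrm g u)^\top\delta u$. Taking $\delta u=0$ identifies $v_0$ and $v_N$ as before, and $\delta\tilde{\mathcal J}^{\mathcal E,e}_d$ is the right-hand side of (8) plus

$$
\int_0^T(\mathrm g u-\rho^\top\lambda)^\top\delta u\,dt .
$$

Since $\delta u$ is arbitrary on each interval, this term contributes exactly (4b). Under (4b), the control is $u=\mathrm g^{-1}\rho^\top\lambda$ and the arcs solve (5). The remaining coefficients are read off as in the case H2 above. ∎

## 3 Comparison with the original approach

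The proof in [1] has four stages.

1. Stationarity is expanded into the nine families of equations [1, (19)].
2. The equations at the nodes $t_2,\dots,t_{N-2}$ are handled by citing [4].
3. Six boundary equations, which contain second derivatives of the exact discrete Lagrangian, are reduced using H1 or H2.
4. The reduced equations are matched with the continuous ones through the discrete Legendre transforms and the costates of the first-order formulation.

The control-dependent case goes through two further results, [1, Propositions 2.12 and 2.15], and a second system of ten families of equations.

The second derivatives in stage 3 arise from expanding $\delta v_0$ and $\delta v_N$ by the chain rule. So does the special role of the nodes $t_1$ and $t_{N-1}$. In (8) this expansion is never made, so all interior nodes are alike and each coefficient is already a continuous condition. Apart from (A), which both proofs need, the argument uses only the product rule and the one-line computation (7). The two auxiliary propositions are replaced by one extra integral.

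## 4 The rank hypothesis and controllability

In [1, Remark 2.9] it is conjectured that H1 holds when the system is small-time locally controllable along the optimal trajectory. We first show that controllability of the *linearised* system suffices for short steps. The argument is the classical one for the second variation on short intervals; compare [7, Chapter 6].

Put $x=(q,\dot q)$ and $F(x,u)=(\dot q,f+\rho u)$. The linearisation along a trajectory is $\dot\xi=F_x\xi+F_uw$, with state $\xi$ and control $w$.

**Proposition 4.1.** *Let the data be smooth and let $(y,\mu,\nu)$ be optimal. There is $h_0>0$ with the following property. If a grid satisfies (A), its first and last intervals have length at most $h_0$, and the linearisation is controllable on each of these two intervals, then H1 holds at $y(T_d)$.*

*Proof.* Set $\pi=(-p_q,\lambda)$ and $\mathcal H=\pi^\top F-\frac12u^\top\mathrm g u$. Then (3), (4a) and (4b) read $\dot x=F$, $\dot\pi=-\mathcal H_x$, $\mathcal H_u=0$. Every variation of an arc therefore satisfies

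$$
\delta\dot x=F_x\delta x+F_u\delta u,\qquad
\delta\dot\pi=-F_x^\top\delta\pi-\mathcal H_{xx}\delta x-\mathcal H_{xu}\delta u,\qquad
F_u^\top\delta\pi=\mathrm g\,\delta u-\mathcal H_{ux}\delta x .
$$

Vary the first arc by $\delta\lambda_0\in\ker D_{\lambda_0}v_0$, keeping $q_0$ and $y_1$ fixed. Then $\delta x(0)=0$, and $\delta\pi^\top\delta x=-\delta p_q^\top\delta q+\delta\lambda^\top\delta\dot q$ vanishes at both ends. Integrating its derivative gives

$$
0=\int_0^{t_1}\big(\delta u^\top\mathrm g\,\delta u-2\,\delta x^\top\mathcal H_{xu}\delta u-\delta x^\top\mathcal H_{xx}\delta x\big)\,dt .
$$

The Gronwall and Cauchy-Schwarz inequalities give $\|\delta x\|_{L^2}\le Ct_1\|\delta u\|_{L^2}$, with $C$ independent of the grid. As $\mathrm g$ is positive definite, for small $t_1$ this forces $\delta u=0$ and $\delta x=0$.

It follows that $\delta\dot\pi=-F_x^\top\delta\pi$ and $F_u^\top\delta\pi=0$, so $\delta\pi^\top\xi$ is constant along every trajectory of the linearisation. Any $\xi(0)$ can be steered to $\xi(t_1)=0$. Hence $\delta\pi(0)=0$, and in particular $\delta\lambda_0=0$. The last arc is treated in the same way, starting from $\delta x(T)=0$. ∎

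## 5 Example – A cubic coupling

Small-time local controllability of the nonlinear system does not imply H1. To see this, we use a second-order variant of the familiar cubic systems that are controllable although their linearisation is not (see [8, Chapter 3] for background). Let $q=(r,s)\in\mathbb R^2$ and

$$
\ddot r=u,\qquad \ddot s=r^3,\qquad \mathrm g=1,\qquad\phi=0,\qquad q^0=\dot q^0=0 .
$$

The minimiser rests at the origin, with $\lambda=0$ and $\mu=\nu=0$.

*The system is small-time locally controllable at the origin.* Fix $\tau>0$ and prescribe states at times $0$ and $\tau$. Choose a smooth function $r_*$ that attains the prescribed values of $(r,\dot r)$, depends linearly on them, and vanishes on $[\tau/4,3\tau/4]$. Let $\chi_1,\chi_2\ge0$ be non-zero smooth functions supported in $(\tau/4,\tau/2)$ and $(\tau/2,3\tau/4)$ respectively. Put

$$
r=r_*+c_1^{1/3}\chi_1+c_2^{1/3}\chi_2,\qquad u=\ddot r,\qquad\text{so that}\quad r^3=r_*^3+c_1\chi_1^3+c_2\chi_2^3 .
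$$

The prescribed values of $(s,\dot s)$ amount to fixing $\int_0^\tau r^3dt$ and $\int_0^\tau t\,r^3dt$. This is a linear system for $(c_1,c_2)$, and it is regular because $\chi_1^3$ and $\chi_2^3$ have different centres of mass. The resulting control and trajectory tend to zero with the prescribed states.

*H1 fails on every grid.* With $\lambda=(\lambda^r,\lambda^s)$, the equations (5) are

$$
\ddot r=\lambda^r,\qquad \ddot s=r^3,\qquad \ddot\lambda^r=3r^2\lambda^s,\qquad\ddot\lambda^s=0 .
$$

Their linearisation at zero has no non-trivial solution vanishing at both ends of an interval. By the inverse function theorem, (A) holds near $y_d=0$.

Take $\lambda_0=(0,\varepsilon)$ with $\varepsilon$ small, and set all other discrete variables, including $\mu$ and $\nu$, to zero. The first arc is $q=0$, $\lambda=(0,\varepsilon(1-t/t_1))$, and the other arcs vanish. Thus $v_0=0$ for all small $\varepsilon$, so $D_{\lambda_0}v_0$ is singular at the optimum.

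*The hypotheses of Theorem 2.2 cannot both be dropped.* At the same points, (8) reduces to

$$
\delta\tilde{\mathcal J}^e_d=\varepsilon\left(\frac{\delta s_1-\delta s_0}{t_1}-\delta\dot s(0)\right),
$$

which is zero because $\delta\ddot s=3r^2\delta r=0$. For $\varepsilon\ne0$ these points are stationary but violate $\nu=\lambda(0)$.

## 6 Conclusion and future work

Wherever the exact discretisation is well-defined, both equivalence theorems of [1] can be read off from the identity (8), under their original hypotheses. In this identity, H1 allows the boundary velocities to replace the boundary costates as independent variables. For smooth data and short boundary steps, H1 follows from controllability of the linearisation on those steps, but not from small-time local controllability.

We have not treated approximate discrete Lagrangians, for which the boundary matrices are often rank deficient [1, Remark 2.9]. It would be useful to know what order of approximation is needed for them to inherit full rank from the exact ones.
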